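# Global optimality by tangent planes in the discretized fuel minimization problem for one-way transient gas flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of compressor fuel for transient gas flow, discretized by the implicit box scheme. Both the pipe equations and the fuel function are nonconvex. We assume an ideal gas, constant friction factors, one-way flow in a given operating range, and equally efficient compressors whose fuel is not drawn from the pipes. The step sizes and the compression ratio must satisfy explicit bounds.

For networks of any topology with prescribed boundary pressures, we prove that the tangent plane of the fuel function at one feasible operation lies below the fuel consumption of every other. For a pipeline with any number of compressors, constant end pressures, a compatible initial state and feasible delivery requirements, there is exactly one local minimum. An adaptive linearization without binary variables approximates its value with a certified error. The pipeline results hold for the friction dominated model and, on coarse grids, for the full isothermal Euler equations. If a consumer prescribes flux and target pressure instead, they hold for a lower bound of the fuel which is exact when the targets are met with equality.

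## 1 Introduction

Transient compressor optimization is usually approached in one of two ways. Nonlinear programming handles large networks [10, 16], but returns local solutions. Mixed integer programming gives global guarantees for a discretized model [1, 3], at the price of branching on the nonlinear terms. Kolb, Lang and Bales [7] reduce this price by an implicit box scheme with large time steps (see also [8]) and by adaptive triangulations of all nonlinearities. Their method raises the question of how much nonconvexity the discretized problem really has.

In the stationary case on trees, fuel minimization becomes a convex geometric program if stations may also reduce the pressure [11]. For several time periods, convex relaxations of single components give lower bounds [13]. The conic relaxation of the transient momentum equation is studied in [14], where it is found to produce physically infeasible solutions. We know of no earlier result that excludes nonglobal local minima for the transient fuel problem.

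Our starting point is that isothermal compression work equals stored energy plus friction loss, up to boundary terms. The total fuel therefore has a structure which is not visible at a single compressor or time step. Under the assumptions of sections 2 to 4, we obtain the following for the box scheme and the polytropic fuel function of [7].

- On any network with prescribed boundary pressures, the fuel is strictly convex along every segment joining two feasible operations. Its tangent planes at feasible operations are global lower bounds on the feasible set (section 6).
- On a pipeline with constant end pressures and a compatible initial state, the only local minimum is the global one (section 7). Compressors may run or stand idle at any time, and no control valves are required. With inertia terms, this needs long cells and slightly stronger flux bounds.
- In the same setting, refinement by tangent planes reaches a certified error $\eta$ after a number of simulation runs that is polynomial in the grid size and in $\log(1/\eta)$ (section 8).

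The consumers in [7] prescribe a flux and a target pressure. For them our results are weaker, since they concern the fuel minus an explicit credit for surplus pressure.

The energy estimate in section 5 is a discrete form of the relative energy method [2], which was used for stability of gas networks in [4]. Cumulative flows were used to prove exactness of relaxations in traffic control [15], and order preservation for gas networks is treated in [12]. The refinement rules are the classical level and center of gravity methods [6, 9]. In section 9 we check our conditions on the grid of the first example of [7].

## 2 Task definition

The quantity to be minimized is

$$\text{fuel}=\sum_{\text{compressors}}\int q\,\phi(r)\,dt,\qquad r=\frac{p_{out}}{p_{in}},\qquad \phi(r)=\frac{r^\kappa-1}{\kappa},$$

where $q$ is the flux through the compressor. With $\kappa=(\gamma-1)/\gamma$ and the adiabatic exponent $\gamma$, this is the objective of [7] for identical compressors, up to a constant factor. We also admit isothermal compression, $\kappa=0$ and $\phi(r)=\log r$.

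Each compressor obeys $1\le r\le\bar r$ and is idle when $r=1$. There are no switching costs and no separate power limits.

Every boundary node is of one of two types.

- **(P)** The pressure is prescribed. At a sink, the quantity delivered up to each time must in addition reach a given amount.
- **(Q)** The node is a sink $s$ with prescribed flux $q_s(t)$, and $p_s(t)\ge p_{s,target}(t)>0$ is required.

## 3 Model

The network is a finite directed graph whose edges are pipes. A boundary node is the end of one pipe. At a junction, all pressures agree and the flux is conserved. A compressor joins the end of one pipe to the beginning of another and conserves the flux. Thus, unlike [7], we do not subtract the fuel from the gas stream.

In a pipe of length $L$, diameter $d$ and cross-section $A$, put $w=c\rho_0q/A$. Here $c$ is the speed of sound and $\rho_0$ the standard density, so that $v=w/p$ is the Mach number. For positive flux the equations are

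$$\partial_tp+c\,\partial_xw=0,\qquad \iota\Big(\frac1c\,\partial_tw+\partial_x\frac{w^2}{p}\Big)+\partial_xp=-\frac{\lambda}{2d}\,\frac{w^2}{p}.$$

The choice $\iota=1$ gives the isothermal Euler equations and $\iota=0$ the friction dominated model. The friction factor $\lambda>0$ is constant in each pipe, whereas [7] uses the formula of Colebrook.

All states, including the initial one, are constrained to an operating range

$$0<\underline p\le p\le\overline p,\qquad 0<\underline q\le q\le\overline q. \tag{1}$$

We write $\Lambda=\overline p/\underline p$, and $\underline v,\overline v$ for the least and greatest Mach number that (1) allows in the pipe under consideration.

## 4 Discretization

We take $N$ time steps and divide a pipe into $J$ cells. A prime denotes the previous time level, and $\delta f=f-f'$. The subscripts $a$ and $b$ denote the upstream and downstream end of a cell. With

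$$\epsilon=\frac{\Delta x}{2c\Delta t},\qquad h=\frac{\lambda\Delta x}{4d},$$

the box scheme of [7] becomes

$$\epsilon\,\delta(p_a+p_b)=w_a-w_b, \tag{2}$$

$$p_a-p_b=\iota\epsilon\,\delta(w_a+w_b)+(h-\iota)\frac{w_a^2}{p_a}+(h+\iota)\frac{w_b^2}{p_b}. \tag{3}$$

An *operation* $u$ is the vector of all grid values of $p$ and $q$ at the levels $n=1,\dots,N$. The level $n=0$ is given. The feasible set $\Omega$ is defined by (1)–(3) and the node conditions of sections 2 and 3, with time integrals replaced by sums over the levels $n\geq 1$. It is compact, and (3) is its only nonlinear constraint. The objective is

$$F(u)=\sum_{n=1}^N\ \sum_{\text{compressors}}q^n\phi(r^n).$$

Put $m=(1+\bar r^\kappa)/2$. If $\kappa>0$, we require $m<1+\kappa$ and set

$$\vartheta=\frac{(m-1)^2}{1+\kappa-m}.$$

If $\kappa=0$, we set $\vartheta=0$. The following conditions are assumed throughout.

**(A)** In every pipe, $(h+\iota)\overline v^2\le\frac18$ and $\epsilon h\overline v\le\frac1{12\Lambda^2}$.

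**(B)** If $\iota=1$, then in every pipe $h\ge1$, $\overline v\le\frac1{10}$ and $\epsilon\le\frac{h\underline v}{20\Lambda^2}$.

**(C)** In every pipe that ends at a compressor,

$$\vartheta\le\min\Big\{hJ\underline v^2,\ \frac{\underline v}{12\,\overline v},\ \frac1{12}\sqrt{h\underline v^3/\epsilon}\Big\}.$$

As in [7], the time step is only bounded from below. Condition (C) does not involve $\Delta x$, because $hJ=\lambda L/(4d)$ and $h/\epsilon=\lambda c\Delta t/(2d)$. For $\iota=\kappa=0$ only (A) remains, which allows arbitrarily fine grids.

We will need (3) outside the operating range. There we replace $w^2/p$ by

$$\Phi(p,w)=\max_{\underline v\le z\le\overline v}\,(2zw-z^2p),$$

which equals $w^2/p$ if $p>0$ and $\underline v\le w/p\le\overline v$. By inserting the two maximizers and applying the intermediate value theorem, we find

$$\Phi(p,w)-\Phi(\tilde p,\tilde w)=2z(w-\tilde w)-z^2(p-\tilde p)\quad\text{for some } z\in[\underline v,\overline v].$$

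Hence the differences $P,W$ of two solutions of (3) satisfy

$$\alpha_aP_a-\alpha_bP_b=\iota\epsilon\,\delta(W_a+W_b)+\beta_aW_a+\beta_bW_b, \tag{4}$$

where, for some $z_a,z_b\in[\underline v,\overline v]$,

$$\begin{aligned}
\alpha_a&=1+(h-\iota)z_a^2\in[1,\tfrac98], &\beta_a&=2(h-\iota)z_a,\\
\alpha_b&=1-(h+\iota)z_b^2\in[\tfrac78,1], &\beta_b&=2(h+\iota)z_b.
\end{aligned}$$

For fixed fluxes and fixed $p_a+p_b$, the residual of (3) thus has slope at least $15/8$ as a function of $p_a$. So the previous level and the new fluxes determine the two new pressures of a cell uniquely and continuously.

## 5 Stability analysis

### An energy estimate

Let $u,\tilde u\in\Omega$ and consider the segment $u+\tau(\tilde u-u)$, $0\le\tau\le1$. Its points satisfy all constraints except possibly (3). A dot denotes $d/d\tau$. At every grid point we define

$$Q=\frac{d^2}{d\tau^2}(q\log p)=2\dot q\,\frac{\dot p}{p}-q\,\frac{\dot p^2}{p^2},\qquad \xi=\dot q-q\,\frac{\dot p}{p}.$$

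**Lemma 1 (energy estimate):** In every pipe, with grid points $0,\dots,J$, and for every $\tau\in[0,1]$,

$$\sum_{n=1}^N(Q_0^n-Q_J^n)\ \ge\ \frac{\vartheta}{\underline q}\sum_{n=1}^N(\xi_J^n)^2. \tag{5}$$

Here $\vartheta$ is read as $0$ if the pipe does not end at a compressor. The inequality is strict unless $u$ and $\tilde u$ agree in this pipe.

*Proof:* Both sides are homogeneous of degree one in the flux, so we may take $q=w$. Consider the $j$-th cell at level $n$ and put

$$S=p_a+p_b,\qquad \sigma=\dot S/S,$$

$$X=\dot w_a-\sigma w_a,\qquad Y=\dot w_b-\sigma w_b,\qquad V=X-Y,$$

$$Z=\dot p_a-\sigma p_a=-(\dot p_b-\sigma p_b).$$

Then $\xi_a=X-v_aZ$ and $\xi_b=Y+v_bZ$.

*Step 1: the mass balance.* By (2), $w_a-w_b=\epsilon(S-S')$ and $\dot w_a-\dot w_b=\epsilon(S\sigma-S'\sigma')$. Therefore

$$V=\epsilon S'(\sigma-\sigma'). \tag{6}$$

From the definitions,

$$Q_a=2\sigma\dot w_a-\sigma^2w_a+\frac{2XZ-v_aZ^2}{p_a},\qquad Q_b=2\sigma\dot w_b-\sigma^2w_b-\frac{2YZ+v_bZ^2}{p_b}.$$

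Subtracting and using (6) gives

$$Q_a-Q_b=\epsilon\,\delta(S\sigma^2)+H,\qquad H=\frac{V^2}{\epsilon S'}+\frac{2XZ-v_aZ^2}{p_a}+\frac{2YZ+v_bZ^2}{p_b}.$$

Since $\sigma^0=0$, the sum over $n$ of $\delta(S\sigma^2)$ is nonnegative. Set

$$K=\vartheta/\underline v,\qquad \Theta=\frac{j\,\xi_b^2-(j-1)\,\xi_a^2}{J},\qquad T=\overline pH-K\Theta.$$

The sum of $\Theta$ over the cells is $\xi_J^2$, and $K/\overline p=\vartheta/\underline q$. It therefore suffices to show that $\sum_nT\ge0$ in each cell.

*Step 2: the momentum balance.* Every grid value $f$ is affine in $\tau$, so that

$$\dot f-\sigma f=\frac{S(0)S(1)}{S(\tau)}\Big(\frac{f(1)}{S(1)}-\frac{f(0)}{S(0)}\Big).$$

Equation (3) is homogeneous in $(p_a,p_b,w_a,w_b,w_a',w_b')$. We divide its two instances at $\tau=0,1$ by $S(0)$ and $S(1)$ and apply (4). This shows that (4) holds with each difference replaced by $\dot f-\sigma f$.

For the old fluxes, $\dot w_a'-\sigma w_a'=X'-(\sigma-\sigma')w_a'$, and likewise at $b$. With (6) we get

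$$(\alpha_a+\alpha_b)Z=\beta_aX+\beta_bY+\iota\Big(\epsilon\,\delta(X+Y)+\frac{w_a'+w_b'}{S'}\,V\Big).$$

We write this as $Z=\nu U+\zeta$, where $\zeta$ contains the terms with $\iota$ and

$$U=\frac{\beta_aX+\beta_bY}{\beta_a+\beta_b},\qquad \nu=\frac{\beta_a+\beta_b}{\alpha_a+\alpha_b}.$$

By (A),

$$\tfrac{32}{17}h\underline v\le\nu\le\tfrac{32}{15}h\overline v,\qquad \nu\overline v\le\tfrac4{15}.$$

Moreover, $X=U+tV$ and $Y=U-(1-t)V$ for some $t\in[0,1]$.

*Step 3: the value of $T$ at $Z=\nu U$.* We regard $H$, $\xi_a$, $\xi_b$ and $T$ as functions of $Z$, with all other quantities fixed. At $Z=\nu U$,

$$\overline pH\ge\frac{V^2}{2\epsilon}+\frac{56}{15}\nu U^2-2\Lambda\nu|UV|\ge\frac{V^2}{4\epsilon}+3\nu U^2, \tag{7}$$

because $4\epsilon\Lambda^2\nu\le\frac{32}{45}<\frac{11}{15}$ by (A). Furthermore,

$$\xi_b^2\le\big(\tfrac{19}{15}|U|+|V|\big)^2\le2U^2+6V^2,$$

$$|\xi_b^2-\xi_a^2|\le\big(2\nu\overline v|U|+|V|\big)\big(\tfrac{34}{15}|U|+|V|\big)\le\tfrac{68}{15}\nu\overline vU^2+3|UV|+V^2.$$

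Since $\Theta=\frac1J\xi_b^2+\frac{j-1}J(\xi_b^2-\xi_a^2)$, Young's inequality gives

$$K\Theta\le\Big(\frac{2K}J+\frac{68}{15}K\overline v\,\nu+\nu\Big)U^2+\Big(\frac{9K^2}{4\nu}+6K\Big)V^2.$$

Condition (C) says that $K\le hJ\underline v$, $K\overline v\le\frac1{12}$ and $K^2\le h\underline v/(144\epsilon)$. So the first bracket is at most $(\frac{17}{16}+\frac{17}{45}+1)\nu<2.45\,\nu$. As $\epsilon h\underline v\le\frac1{12}$, the second is at most $(0.009+0.145)/\epsilon<1/(6\epsilon)$. With (7) and $0.55\,\nu\ge h\underline v$ we obtain

$$T|_{Z=\nu U}\ge h\underline v\,R^2,\qquad R^2:=U^2+\frac{V^2}{12\,\epsilon h\underline v}\ \ge U^2+V^2. \tag{8}$$

*Step 4: the inertia terms.* Let $\|\cdot\|$ be the Euclidean norm over $n=1,\dots,N$. For $\iota=0$ we have $\zeta=0$. For $\iota=1$ we use $|X+Y|\le\sqrt5\,R$, $X^0=Y^0=0$ and (B) to find

$$\|\zeta\|\le\frac8{15}\Big(2\sqrt5\,\epsilon+\overline v\sqrt{12\,\epsilon h\underline v}\Big)\|R\|\le\frac{h\underline v}{6\Lambda}\|R\|.$$

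Next,

$$\partial_ZT=2\xi_a\Big(\frac{\overline p}{p_a}-\frac{j-1}JKv_a\Big)+2\xi_b\Big(\frac{\overline p}{p_b}-\frac jJKv_b\Big),$$

and both brackets lie in $[0,\Lambda]$. Moving $Z$ from $\nu U$ to $\nu U+\zeta$ thus changes $T$ by at most

$$2\Lambda|\zeta|\big(\tfrac{38}{15}|U|+|V|+\overline v|\zeta|\big)\le2\Lambda|\zeta|\big(\tfrac{11}4R+\overline v|\zeta|\big).$$

The sum over $n$ of these changes is at most $\frac13(\frac{11}4+\frac1{48})h\underline v\|R\|^2$. Together with (8),

$$\sum_nT\ge\tfrac1{20}h\underline v\|R\|^2.$$

This proves (5). In case of equality, $X=Y=Z=0$ in all cells at all levels. Then (6) gives $\sigma=0$, and so $\dot p=\dot w=0$. ∎

### A minimum principle

For any grid function we write $\hat f=f+\iota\epsilon\,\delta f$. Then

$$(1+\iota\epsilon)f=\hat f+\iota\epsilon f',\qquad (1+\iota\epsilon)\,\delta f=\hat f-f'. \tag{9}$$

**Lemma 2 (minimum principle):** If $\iota=1$, assume $(h-1)\underline v\ge\frac{17}{16}$. Let grid functions $P,E$ satisfy in one cell, with coefficients as in (4),

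$$\begin{aligned}
\epsilon(P_a+P_b)&=E_a-E_b,\\
\alpha_aP_a-\alpha_bP_b&\le\iota\epsilon\,\delta^2(E_a+E_b)+\beta_a\,\delta E_a+\beta_b\,\delta E_b,
\end{aligned} \tag{10}$$

and let $E'\ge0$ and $\hat E'\ge0$ at both ends.

a) If $\hat E_b\le\min(0,\hat E_a)$, then $P_b\ge0$, strictly if $\hat E_b<0$.

b) If $\hat E_a\le\min(0,\hat E_b)$, then $P_a\le0$, strictly if $\hat E_a<0$.

*Proof:* For $i\in\{a,b\}$ put $L_i=\iota\epsilon^2\delta^2E_i+\epsilon\beta_i\,\delta E_i$ and $k_i=\epsilon(\iota\epsilon+\beta_i)$. By (A) and (B), $0<k_i<\frac12$. We claim that

$$(1+\iota\epsilon)(tE_i+L_i)\le(t+k_i)\hat E_i\qquad\text{for }|t|\le\tfrac98.$$

For $\iota=0$, the right side minus the left side is $\epsilon\beta_iE_i'\ge0$. For $\iota=1$ it is, by (9),

$$\epsilon(\beta_i-1-t)E_i'+\epsilon(1+\epsilon)\hat E_i',$$

which is nonnegative because $\beta_i\ge\frac{17}8$.

Eliminating one of the pressures from (10) gives

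$$\begin{aligned}
\epsilon(\alpha_a+\alpha_b)P_b&\ge\alpha_a(E_a-E_b)-L_a-L_b,\\
-\epsilon(\alpha_a+\alpha_b)P_a&\ge\alpha_b(E_b-E_a)-L_a-L_b.
\end{aligned}$$

With $C=\epsilon(1+\iota\epsilon)(\alpha_a+\alpha_b)$, the claim turns this into

$$\begin{aligned}
CP_b&\ge(\alpha_a-k_a)(\hat E_a-\hat E_b)-(k_a+k_b)\hat E_b,\\
-CP_a&\ge(\alpha_b-k_b)(\hat E_b-\hat E_a)-(k_a+k_b)\hat E_a.
\end{aligned}$$

Both assertions follow. ∎

## 6 Linearization

A sink of type (Q) may receive more pressure than it asks for. We credit this surplus by setting

$$\tilde F(u)=F(u)-m\sum_{n=1}^N\ \sum_{s\text{ of type (Q)}}q_s^n\big(\psi(p_s^n)-\psi(p_{s,target}^n)\big),\qquad \psi(p)=\log p-\frac p{\overline p}.$$

The function $\psi$ is increasing on $(0,\overline p]$. Hence $\tilde F\le F$ on $\Omega$, with equality when all targets are met exactly. **If all boundary nodes are of type (P), then $\tilde F=F$.** The tangent plane at $u$ is

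$$\ell_u(x)=\tilde F(u)+\nabla\tilde F(u)\cdot(x-u).$$

**Theorem 1 (tangent planes are global bounds):** Under (A)–(C), on any network, $\tilde F$ is strictly convex on the segment between any two different points $u,\tilde u\in\Omega$. In particular,

$$\tilde F(\tilde u)>\ell_u(\tilde u). \tag{11}$$

*Proof:* Consider one compressor at one time level, and put $\chi=\dot r/r$ and $\mu=r^\kappa$. The bounds on $r$ are linear in the pressures, so they hold on the whole segment. Thus $\mu\ge1$ and $|\mu-m|\le m-1$. Differentiation gives

$$\frac{d^2}{d\tau^2}\big(q\phi(r)\big)=\mu(Q_{out}-Q_{in})+\kappa\mu q\chi^2,\qquad Q_{out}-Q_{in}=2\xi_{in}\chi-q\chi^2.$$

Therefore

$$\begin{aligned}
\frac{d^2}{d\tau^2}\big(q\phi(r)\big)-m(Q_{out}-Q_{in})
&=2(\mu-m)\xi_{in}\chi+(\kappa\mu-\mu+m)q\chi^2\\
&\ge-2(m-1)|\xi_{in}\chi|+(1+\kappa-m)\underline q\chi^2\\
&\ge-\frac\vartheta{\underline q}\,\xi_{in}^2.
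\end{aligned}$$

For $\kappa=0$ all these expressions vanish.

At a junction the terms $Q$ of the incoming and outgoing pipes cancel, and at a node of type (P) we have $Q=0$. So at each level

$$\sum_{\text{compressors}}(Q_{out}-Q_{in})-\sum_{s\text{ of type (Q)}}Q_s=\sum_{\text{pipes}}(Q_0-Q_J).$$

Since $q_s$ is prescribed, the second derivative of $q_s\psi(p_s)$ is $Q_s$. It follows that

$$\frac{d^2\tilde F}{d\tau^2}\ge m\sum_n\sum_{\text{pipes}}(Q_0^n-Q_J^n)-\frac\vartheta{\underline q}\sum_n\sum_{\text{compressors}}(\xi_{in}^n)^2.$$

This is positive by lemma 1, as $m\ge1$. ∎

*Remark:* The Hessian of $q\phi(p_{out}/p_{in})$ is indefinite at every point, since its $qq$ entry vanishes and its mixed entries do not. Inequality (11) concerns the sum over all compressors and time steps, and it uses that both operations obey the pipe equations.

Let $\Omega_{rel}$ be the set obtained from $\Omega$ by replacing "$=$" with "$\ge$" in (3), a relaxation of the kind used in [14]. It is compact and convex, and is described by linear and second order cone constraints. By (11), any operations $u_1,\dots,u_k\in\Omega$ give a lower bound from one convex program:

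$$\min_{x\in\Omega_{rel}}\ \max_{i\le k}\ \ell_{u_i}(x)\ \le\ \min_\Omega\tilde F\ \le\ \min_\Omega F. \tag{12}$$

## 7 Optimality results for pipelines

From now on we also assume the following.

**(D)** The network is a chain of pipes and compressors, from a source of type (P) to a sink of type (P) or (Q). Prescribed pressures at nodes of type (P) are constant in time. The initial state takes these pressures, obeys the conditions at the inner nodes and satisfies (3) with $w^{-1}:=w^0$. If $\iota=1$, then all pipes have the same $\Delta x$ and satisfy $(h-1)\underline v\ge\frac{17}{16}$, and the linear bounds $\underline q\le\hat q\le\overline q$ are added to the definitions of $\Omega$ and $\Omega_{rel}$.

A stationary solution of the scheme within the given bounds is such an initial state. Delivery requirements, sink fluxes and targets may depend on time.

We number the grid points $j=0,\dots,M$ along the pipeline, counting a compressor as one point. Each point has one flux $q_j$ and two pressures $p_j^-$ and $p_j^+$, which belong to the upstream and the downstream cell. At an end of type (P), the missing pressure is the prescribed one. At an end of type (Q) we put $p_M^+=p_M^-$. Feasibility then requires that the jump

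$$[p]_j=p_j^+-p_j^-$$

is nonnegative at compressors and zero elsewhere.

### Removing additional pressure losses

A point of $\Omega_{rel}$ describes a flow with additional pressure losses in the pipes. If we removed them while keeping all compressor fluxes, some ratio $r$ could fall below one. We therefore let a compressor run only when its cumulative flux would otherwise fall behind.

**Proposition 1 (repair):** Under (A)–(D), for every $x\in\Omega_{rel}$ there is an operation $u\in\Omega$, called a repair of $x$, such that

$$F(u)\le F(x),\qquad \tilde F(u)\le\tilde F(x),\qquad \tilde F(u)\le\ell_u(x). \tag{13}$$

If $x$ tends to a point of $\Omega$, the repairs constructed below tend to the same point.

*Proof:* Let

$$E_j^n=\sum_{k=1}^n\big(q_j^k(u)-q_j^k(x)\big),\qquad E^0=E^{-1}=0.$$

We construct $u$ level by level so that it satisfies all constraints and

$$E^n\ge0,\qquad \hat E^n\ge0,\qquad [p]_j^n(u)\,\hat E_j^n=0\quad\text{for all }j. \tag{14}$$

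This holds for $n=0$. Assume it holds up to level $n-1$. Whenever lemma 2 is applied, fluxes are multiplied by the positive factor $c\rho_0/A$ of the cell concerned.

*Step 1: existence.* We take $y=\hat q^n(u)$ as unknown. By (9) and the last paragraph of section 4, it determines the pressures of all cells, and the jumps $[p](y)$ are continuous in $y$. Consider the box given by

- $\underline q/2\le y_j\le2\overline q$ for all $j$,
- $y_j\ge\hat q_j^n(x)-\hat E_j^{n-1}$ at compressors, which means $\hat E_j^n\ge0$,
- $y_M=\hat q_M^n(x)$ at a sink of type (Q).

All lower bounds are at most $\overline q$, and the box is not empty. By Brouwer's theorem, the map that sends $y$ to the projection of $y-[p](y)$ onto the box has a fixed point. There, $[p]_j>0$ implies that $y_j$ is at its lower bound, and $[p]_j<0$ implies that it is at its upper bound.

*Step 2: flux bounds.* By (2) and by (4) for two consecutive levels, the pair $(\delta p,\ q-\underline q)$ satisfies (10) with equality. Suppose that the minimum of $y$ is below $\underline q$ and is attained at $j$. This point is not a sink of type (Q), and lemma 2 in the adjacent cells gives $[p]_j^n<[p]_j^{n-1}$.

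Since $y_j$ is not at its upper bound, $[p]_j^n\ge0$, and so $[p]_j^{n-1}>0$. Thus $j$ is a compressor with $\hat E_j^{n-1}=0$. But then $y_j\ge\hat q_j^n(x)\ge\underline q$, a contradiction.

If the maximum of $y$ exceeds $\overline q$ and is attained at $j$, we use the pair $(-\delta p,\ \overline q-q)$ and get $[p]_j^n>[p]_j^{n-1}\ge0$. Then $y_j$ is at its lower bound, again a contradiction.

Hence $\hat q^n$, and by (9) also $q^n$, lies in $[\underline q,\overline q]$. The auxiliary bounds of the box are inactive. So the jumps vanish except at compressors, where they are nonnegative and the last relation of (14) holds.

*Step 3: comparison with $x$.* Let $P=p(u)-p(x)$. Summing (2) over time gives the first line of (10) for the pair $(P,E)$. The second line holds because $x$ satisfies (3) with "$\ge$".

A negative minimum of $\hat E^n$ cannot lie at a compressor or at a sink of type (Q). At any other point, lemma 2 would give $[p]_j(u)<[p]_j(x)$, although both jumps vanish. So $\hat E^n\ge0$, and $E^n\ge0$ by (9). This proves (14) and the delivery requirement at a sink of type (P).

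At a compressor with $[p]_j(u)>0$ we have $\hat E_j^n=0$. Lemma 2 and (9) then give

$$p_j^+(u)\le p_j^+(x),\qquad p_j^-(u)\ge p_j^-(x),\qquad q_j(u)\le q_j(x). \tag{15}$$

In the same way, $p_M^-(u)\ge p_M^-(x)$ at a sink of type (Q).

*Step 4: pressure bounds.* Consider a cell of $u$ with $p_a\le\overline p$. For $i\in\{a,b\}$,

$$\Phi(p_a,w_i)\ge2\underline vw_i-\underline v^2p_a\ge\underline vw_i.$$

The function $p\mapsto p+(h+\iota)\Phi(p,w_b)$ is increasing. If $p_b\ge p_a$, equation (3) would therefore give

$$0\ge\iota\epsilon\,\delta(w_a+w_b)+(h-\iota)\underline v\,(w_a+w_b).$$

The right side is positive. For $\iota=1$ this holds because it is at least $\hat w_a+\hat w_b$. Hence $p_b<p_a$.

Going downstream from the source, the pressure thus increases only at compressors where (15) holds, and it never exceeds $\overline p$. Every pressure is at least the inlet pressure of the next such compressor or, if there is none, the sink pressure. These are at least $\underline p$. So (1) holds, and $\Phi=w^2/p$ at all grid points. By (15), $r\le\bar r$ as well. This completes the induction and shows $u\in\Omega$.

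*Step 5: proof of (13).* We compare term by term. Where a compressor runs in $u$, (15) shows that its fuel is at most that in $x$, and that its contribution to $\nabla\tilde F(u)\cdot(x-u)$ is nonnegative.

Where it is idle in $u$, its fuel is zero. Its contribution to $\nabla\tilde F(u)\cdot(x-u)$ is then $q_j(u)\,[p]_j(x)/p_j^-(u)\ge0$.

The sink terms have the required sign because $p_M^-(u)\ge p_M^-(x)$ and $\psi$ is increasing.

*Step 6: continuity.* Let $x\to u^*\in\Omega$, and let $u$ be an accumulation point of the repairs. Then $u\in\Omega$, and (14) holds with $u^*$ in place of $x$. Both operations satisfy (3), so (10) also holds for $(-P,-E)$.

Assume that $E$ vanishes before level $n$. At a positive maximum of $\hat E^n$, lemma 2 and (14) give $[p]_j(u^*)<[p]_j(u)=0$, which is impossible. By induction $E=0$. The fluxes determine the pressures, so $u=u^*$. The assertion follows from the compactness of $\Omega$. ∎

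### Uniqueness of the local minimum

**Theorem 2 (local minima are global):** Assume (A)–(D) and $\Omega\neq\emptyset$.

a) If the sink is of type (P), the fuel $F$ has exactly one local minimizer on $\Omega$, and this is the global minimizer.

b) If the sink is of type (Q), the same holds for $\tilde F$. Its minimizer $u^*$ satisfies

$$\tilde F(u^*)\le\min_\Omega F\le F(u^*).$$

In particular, $u^*$ minimizes the fuel globally if it meets all targets with equality.

c) If the sink is of type (Q), every local minimizer $u^*$ of $F$ satisfies, for all $u\in\Omega$,

$$F(u^*)\le F(u)+m\sum_{n=1}^Nq_s^n\big(\varrho^n-1-\log\varrho^n\big),\qquad \varrho^n=\frac{p_s^n(u)}{p_s^n(u^*)}.$$

*Proof:* A global minimizer of $\tilde F$ exists by compactness. Let $u^*$ be any local minimizer of $\tilde F$ and let $u\in\Omega$, $u\ne u^*$. The points $x_\tau=u^*+\tau(u-u^*)$, $0\le\tau\le1$, lie in $\Omega_{rel}$. Their repairs $u_\tau$ tend to $u^*$ as $\tau\to0$. For small $\tau>0$, (13) gives

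$$\tilde F(u^*)\le\tilde F(u_\tau)\le\tilde F(x_\tau).$$

Hence $\nabla\tilde F(u^*)\cdot(u-u^*)\ge0$. By theorem 1,

$$\tilde F(u)>\ell_{u^*}(u)\ge\tilde F(u^*).$$

This proves a), and b) follows with $\tilde F\le F$.

For a local minimizer of $F$, the same argument yields $\nabla F(u^*)\cdot(u-u^*)\ge0$. Written in terms of $F$, inequality (11) gives

$$F(u)-F(u^*)-\nabla F(u^*)\cdot(u-u^*)\ge m\sum_nq_s^n(\log\varrho^n-\varrho^n+1),$$

which proves c). ∎

*Remark:* The error term in c) is of second order in the difference of the sink pressures and does not depend on the number of compressors.

## 8 Error estimators and refinement strategy

On a pipeline, the gap in the first inequality of (12) can be closed adaptively. Given a tolerance $\eta>0$ and a point $x_1\in\Omega_{rel}$, we repeat the following for $k=1,2,\dots$

1. Compute a repair $u_k$ of $x_k$. This is one forward simulation in which each compressor switches according to (14).
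2. Compute the bounds
$$B_k^+=\min_{i\le k}\tilde F(u_i),\qquad B_k^-=\min_{x\in\Omega_{rel}}\max_{i\le k}\ell_{u_i}(x).$$
Stop if $B_k^+-B_k^-\le\eta$.
3. Choose $x_{k+1}$ by one of the two rules below.

Let $C_k(t)=\{x\in\Omega_{rel}:\ \ell_{u_i}(x)\le B_k^+-t\ \text{ for all } i\le k\}$.

- *Rule I:* $x_{k+1}$ is the point of $C_k(\eta)$ nearest to $x_k$. This is a second order cone program.
- *Rule II:* $x_{k+1}$ is the centroid of $C_k(0)$, and $x_1$ is the centroid of $\Omega_{rel}$.

Volumes and centroids refer to the affine hull of $\Omega_{rel}$. We use the following result [5].

**Theorem (Grünbaum):** A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

Let $D$ be the diameter of $\Omega_{rel}$ and $G$ the maximum of $|\nabla\tilde F|$ on $\Omega$. For a fixed operating range and fixed compressor data, both $GD$ and $\dim\Omega_{rel}$ are $O(NM)$.

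**Theorem 3 (certified refinement):** Assume (A)–(D), $\Omega_{rel}\neq\emptyset$ and $0<\eta\le GD$. All $u_k$ are feasible, and

$$B_k^-\le\min_\Omega\tilde F\le B_k^+.$$

The loop stops after at most $1+(GD/\eta)^2$ runs with rule I, and after at most $1+3\dim\Omega_{rel}\cdot\log(GD/\eta)$ runs with rule II.

*Proof:* Feasibility and the two bounds follow from proposition 1 and (12). Suppose that the loop has not stopped after $k$ runs. Then there is a point $z\in C_k(\eta)$. The sets $C_i(t)$ decrease with $i$, and by (13),

$$\ell_{u_i}(x_i)\ge\tilde F(u_i)\ge B_i^+\qquad(i\le k). \tag{16}$$

With rule I, (16) implies $|x_{i+1}-x_i|\ge\eta/G$. Since $x_{i+1}$ is the projection of $x_i$ onto a convex set containing $z$,

$$|x_{i+1}-z|^2\le|x_i-z|^2-(\eta/G)^2.$$

Summation gives $k\le(GD/\eta)^2$.

With rule II, put $C_0(0)=\Omega_{rel}$. The function $\ell_{u_i}$ is not constant on $\Omega_{rel}$, because $\ell_{u_i}(z)<\ell_{u_i}(x_i)$. By (16), $C_i(0)$ lies in a half-space whose boundary passes through the centroid $x_i$ of $C_{i-1}(0)$. On the other hand, $C_k(0)$ contains $z+\frac\eta{GD}(\Omega_{rel}-z)$. Grünbaum's theorem yields

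$$\Big(\frac\eta{GD}\Big)^{\dim\Omega_{rel}}\le(1-1/e)^k,$$

and the second bound follows. ∎

*Remark:* The theorem counts simulation runs and makes no claim about arithmetic complexity. Rule I is the practical one, since exact centroids are expensive.

## 9 Example - single compressor

We check the conditions for the first test network of [7]. It has two pipes with $L=50$ km and $d=1$ m, and uses $\Delta x=25$ km, $\Delta t=1$ h and $\gamma=1.4$. The linearization there covers pressures from 49 to 69 bar and fluxes up to $2.5\cdot10^6\,\mathrm{m^3/h}$.

We take $c=340$ m/s, $\rho_0=0.785\,\mathrm{kg/m^3}$ and $\lambda=0.0084$, which roughly reproduce the initial pressure drop of that example. We add the bounds $\underline q=0.6\cdot10^6\,\mathrm{m^3/h}$ and $\bar r=1.2$. Then $h=52.5$, $\underline v\approx0.0082$ and $\overline v\approx0.0482$.

| condition | quantity | value | bound |
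|---|---|---|---|
| (A) | $(h+1)\overline v^2$ | 0.1241 | 0.1250 |
| (A) | $\epsilon h\overline v$ | 0.0258 | 0.0420 |
| (B) | $\epsilon$ | 0.0102 | 0.0109 |
| (C) | $\vartheta$ | 0.0028 | 0.0044 |

Table 1: The conditions of section 4 on the grid of [7].

By table 1, theorem 1 applies to the full Euler scheme on every network built from such pipes. For $\iota=0$ and a stationary initial state, theorems 2 and 3 apply to every chain of them with boundary conditions as in (D), whatever the number of compressors. The sink used in [7] is of type (Q), so it falls under parts b) and c) of theorem 2.

For $\iota=1$, condition (D) is restrictive. On this grid it holds, for instance, if the range is narrowed to $\overline p=65$ bar and $\underline q=1.45\cdot10^6\,\mathrm{m^3/h}$.

## 10 Conclusion

Under conditions (A)–(C), and for prescribed boundary pressures, the fuel function can be bounded from below by tangent planes on any network with one-way flow. On pipelines satisfying (D) these bounds are sharp. There is then only one local minimum, and adaptive linearization needs neither triangulations nor binary variables.

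Two questions remain open. For sinks with prescribed flux and target pressure, we have not excluded nonglobal local minima of the fuel itself, and we obtain the exact optimum only when the minimizer of $\tilde F$ delivers no surplus pressure. For branched networks, we have not shown that the bound (12) is sharp. Flow reversal, switching costs, flux-dependent friction factors and the withdrawal of fuel from the pipes lie outside our model.
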